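\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}

\begin{document}
\title{\textbf{Exact Freeness Behind the Central Limit Theorem for a Stationary Semicircular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_j\}$ be a stationary standard semicircular sequence with covariance $\rho$, and let $U$ be a real square integrable function of Chebyshev rank $m\geq1$. Assume the Breuer--Major condition $\sum_j|\rho(j)|^m<\infty$, and let $\sigma^2$ be the limiting variance. We prove that, for every $\epsilon>0$, the von Neumann algebra of the sequence contains an element whose shifts $Z_j$ are exactly free and standard semicircular, and satisfy $\|\sum_{j=1}^N(U(X_j)-\sigma Z_j)\|_2\leq\epsilon\sqrt N$ for all large $N$. For polynomial $U$ this holds in operator norm. The analogous statement for Gaussian sequences is false. The proof turns an infinite family of Wigner chaos elements of bounded degree, certain contractions of which are small, into an exactly semicircular family by a small perturbation. We also determine which stationary semicircular sequences with atomless spectral measure have a functional whose shifts are free and semicircular.
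\end{abstract}

\noindent\textbf{AMS Subject Classifications:} 46L54 $\cdot$ 60F05 $\cdot$ 60G10

\section{Introduction}

The central limit theorem survives many kinds of dependence, and there are two ways to see why. One can show that the higher cumulants of the normalized sums tend to zero. Or one can look for independence hidden inside the sequence. The model for the second way is Gordin's criterion \cite{gordin}: an ergodic stationary sequence satisfies the central limit theorem if, for each $\epsilon>0$, its partial sums are eventually within $\epsilon\sqrt N$ in $L^2$ of those of a stationary martingale difference sequence. For functionals of Gaussian sequences, Breuer and Major \cite{breuer} and Giraitis and Surgailis \cite{giraitis} took the first way. Their hypothesis allows sequences of zero entropy, which contain no independent stationary sequence other than constants.

In free probability, let $\{X_j\}$ be a stationary standard semicircular sequence with covariance $\rho$. Let $U=\sum_{n\geq m}c_nU_n$, with $m\geq1$ and $c_m\neq0$, be the Chebyshev expansion of a real function which is square integrable for the semicircle law. The hypothesis of the free Breuer--Major theorem and its limiting variance are
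\begin{equation}\label{BM}
\sum_{j\in\Z}|\rho(j)|^m<\infty,\qquad \sigma^2=\sum_{n\geq m}c_n^2\sum_{j\in\Z}\rho(j)^n .
\end{equation}
The theorem says that $N^{-1/2}\sum_{j=1}^NU(X_j)$ is asymptotically semicircular. It is due to Kemp, Nourdin, Peccati and Speicher \cite{knps} and Nourdin and Taqqu \cite{nt} for polynomials, and to Wang \cite{wang} for continuous functions. Wang's paper, our starting point, asks what happens to the free central limit theorem when independence is missing. Its proof observes that non-crossing diagrams form a subset of all diagrams, so that the classical estimates apply.

We show that the restriction to non-crossing diagrams has a much stronger consequence: the missing independence can be recovered. Our main result, Theorem \ref{main}, assumes only (\ref{BM}). For each $\epsilon>0$ it gives an element $Z$ of the von Neumann algebra of $\{X_j\}$ whose shifts $Z_j$ are \emph{exactly} free and standard semicircular, and for which
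\[
\limsup_{N\to\infty}\ N^{-1/2}\Big\|\sum_{j=1}^NU(X_j)-\sigma\sum_{j=1}^NZ_j\Big\|_2\leq\epsilon .
\]
Thus Gordin's criterion holds with free identically distributed variables in place of martingale differences. It holds even when $X_0$ is a limit of linear combinations of its remote past. The classical statement is false, also on an enlarged probability space (Proposition \ref{classical}).

Two other theorems lead to this one. Theorem \ref{noise} shows that, when the spectral measure has no atoms, an element with free semicircular shifts exists if and only if some convolution power of that measure is not singular. Theorem \ref{completion} perturbs a family of chaos elements of bounded degree into an exactly semicircular family, with bounds independent of the number of elements. It requires smallness only for contractions of at least $m/2$ legs, where $m$ is the lowest degree. The reason is that a non-crossing diagram always has a row with at most two neighbors. The threshold $m/2$ matches (\ref{BM}), which makes $\rho^r$ square summable for $r\geq m/2$.

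The closest earlier results are the quantitative fourth moment and Breuer--Major theorems of Bourguin and Campese \cite{bc}, C\'ebron \cite{cebron}, Diez \cite{diez}, and Chen and Li \cite{chenli}. They compare the law of finitely many variables with a semicircular law. Here a whole sequence is approximated, inside the given algebra and compatibly with the shift. Several ideas in the proof have predecessors. Nualart and Peccati \cite{np} compare a chaos variable with an exact Gaussian by a time change. Bercovici and Voiculescu \cite{bv} found that small changes of the semicircular cumulants still define a probability law. We realize such a change by Moser's path method \cite{moser}, using Voiculescu's conjugate variables \cite{voi} and power series in the manner of Guionnet and Shlyakhtenko \cite{gs}. Unexpected free families also occur in the recent isomorphism theorems \cite{openai,shl}, which we do not use.

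Section 2 collects the tools, Section 3 treats the classical case, and Section 4 contains the three theorems. Our element $Z$ depends on $\epsilon$, and we do not prove that a single $Z$ gives an error $o(\sqrt N)$. We return to this in Section 5.

\section{Preliminaries}

We refer to \cite{ns,bs,ans} for the standard facts in the first subsection.

\subsection{Wick Products and the Diagram Formula}

Our Hilbert spaces are complexifications of separable real ones, and $(h,h')=\langle h,\bar h'\rangle$ is the associated bilinear form. On the full Fock space of $\mathcal H$, with vacuum $\Omega$ and creation operators $\ell(h)$, put $s(h)=\ell(h)+\ell(\bar h)^*$. These operators generate a von Neumann algebra $\Gamma(\mathcal H)$, on which the vacuum state $\phi$ is a faithful trace. Orthogonal real subspaces generate free subalgebras. If $V_p$ are isometries of the Fock space with orthogonal ranges and $V_p^*\Omega=0$, then the $V_p+V_p^*$ are free standard semicircular elements.

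For $\xi\in\mathcal H^{\otimes n}$, the Wick product $W(\xi)\in\Gamma(\mathcal H)$ is defined by $W(\xi)\Omega=\xi$. For a real unit vector $h$ we have $W(h^{\otimes n})=U_n(s(h))$. The product formula and Bo\.zejko's inequality are
\begin{equation}\label{wick}
W(\xi)W(\zeta)=\sum_{i\geq0}W(\xi\frown_i\zeta),\qquad \|W(\xi)\|\leq(n+1)\|\xi\|,
\end{equation}
where $\frown_i$ contracts the last $i$ legs of $\xi$ with the first $i$ legs of $\zeta$ in reverse order.

To compute $\phi(W(\xi_1)\cdots W(\xi_l))$, place all the legs in order on a circle and call the legs of $\xi_i$ the $i$-th \emph{row}. A \emph{diagram} is a non-crossing pairing of the legs with no pair inside a row. Its value is obtained by contracting every pair. The diagram formula says that the moment is the sum of these values.

Suppose that $\mathcal H=H\oplus K$ has finite dimension. Let $(e_b)$ be a real orthonormal basis of $K$, let $S_b=s(e_b)$, and let $\mathcal P$ be the algebra spanned by the Wick products. The free difference quotient $\partial_b:\mathcal P\to\mathcal P\otimes\mathcal P$ is the derivation with $\partial_bs(h)=(h,e_b)1\otimes1$. It satisfies
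\begin{equation}\label{partial}
\partial_bW(h_1\otimes\cdots\otimes h_n)=\sum_i(h_i,e_b)\,W(h_1\otimes\cdots\otimes h_{i-1})\otimes W(h_{i+1}\otimes\cdots\otimes h_n).
\end{equation}
For $x,y\in\mathcal P$ put $[y,b,x]=W(y\Omega\otimes e_b\otimes x\Omega)$. By (\ref{partial}),
\begin{equation}\label{ibp}
\phi([y,b,x]P)=\sum\phi(xP')\phi(P''y)\qquad\text{when }\partial_bP=\sum P'\otimes P''.
\end{equation}

\subsection{Spectral Measures}

Let $\T=\mathbb R/\Z$, and let $|y|$ be the distance from $y\in\T$ to $0$. Write $\rho(j)=\int e^{2\pi ijx}d\mu(x)$ with $\mu$ a symmetric probability measure. Equip $L^2(\mu)$ with the conjugation $\bar h(x)=\overline{h(-x)}$, and let $u$ be multiplication by $e^{2\pi ix}$. We may take $X_j=s(u^j1)$. Then $M=W^*(X_j:j\in\Z)$ is $\Gamma(L^2(\mu))$. The shift $\alpha$, defined by $\alpha(X_j)=X_{j+1}$, multiplies a kernel $f\in L^2(\mu^n)$ by $e^{2\pi i\Sigma x}$, where $\Sigma x=x_1+\cdots+x_n$.

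\begin{mydef}
A self-adjoint $Z\in M$ is a free white noise if the elements $\alpha^j(Z)$, $j\in\Z$, are free and standard semicircular.
\end{mydef}

Let $\lambda_\xi$ be the spectral measure of $\xi\in L^2(M)$ under $\alpha$. For $\xi=W(f)$ it is the image of $|f|^2\mu^n$ under $\Sigma$. With the Fej\'er kernel $\Phi_N(y)=N^{-1}(\sin\pi Ny/\sin\pi y)^2$, the seminorm in Gordin's criterion is given by
\[
\|\xi\|_+^2=\limsup_{N\to\infty}\frac1N\Big\|\sum_{j=1}^N\alpha^j(\xi)\Big\|_2^2=\limsup_{N\to\infty}\int\Phi_N\,d\lambda_\xi .
\]
If $\lambda_\xi$ has density at most $c$ near $0$, then $\|\xi\|_+^2\leq c$. If $\lambda_\xi([-h,h])=o(h)$, then $\|\xi\|_+=0$, because $\Phi_N(y)\leq\min(N,1/(4N|y|^2))$.

\subsection{Tensors and Contractions}

A \emph{tensor} is a multilinear form each of whose arguments, or \emph{legs}, ranges over one of two Hilbert spaces $H$ and $K$. Splitting the legs into an input side and an output side presents the tensor as a possibly unbounded operator between Hilbert tensor products, called a \emph{flattening}. Exchanging the sides does not change its norm.

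We equip a tensor with at least two disjoint nonempty sets of legs, called \emph{anchors}. A flattening is \emph{admissible} if it divides no anchor and has an anchor on each side. We write $\|T\|$ for the largest norm of an admissible flattening of $T$.

\begin{lemma}\label{contract}
Contract some legs of $T_1$ with legs of $T_2$. Suppose that, in each $T_i$, at least one anchor is contracted, at least one remains, and none is partly contracted. Equip the result $T$ with the remaining anchors. Then $\|T\|\leq\|T_1\|\|T_2\|$. Moreover, this operation preserves bounded strong convergence of all admissible flattenings.
\end{lemma}

\begin{proof}
We may assume that $\|T_1\|$ and $\|T_2\|$ are finite. After vectors are inserted in its remaining legs, each $T_i$ is a vector of the Hilbert tensor product of the contracted legs. Hence $T$ is well defined.

Take an admissible flattening of $T$. Some remaining anchor of $T_1$ lies opposite some remaining anchor of $T_2$, since otherwise all anchors would be on one side. Say the former is an input. Regard the contracted legs as outputs of $T_1$ and inputs of $T_2$. Both flattenings are then admissible, and the given flattening of $T$ is $(1\otimes T_2)(T_1\otimes1)$. Both claims follow.
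\end{proof}

\section{An Obstruction in Classical Probability}

The following consequence of known results shows that the Breuer--Major condition does not yield an approximation by independent variables.

\begin{proposition}\label{classical}
There is a stationary standard Gaussian sequence $\{X_j\}$ with $\sum|\rho(j)|^3<\infty$ and $\sigma^2=6\sum\rho(j)^3>0$ which has the following property. If $\{Z_j\}$ is i.i.d.\ with mean $0$ and variance $1$, and $\{(X_j,Z_j)\}$ is stationary, then
\[
\frac1N\,\mathbb E\Big(\sum_{j=1}^N(X_j^3-3X_j-\sigma Z_j)\Big)^2\longrightarrow2\sigma^2 .
\]
\end{proposition}

\begin{proof}
Let $\mu$ be the Riesz product $\prod_{j\geq1}(1+j^{-1/2}\cos(2\pi4^jx))$. It is singular, since the squares of the coefficients are not summable \cite[Section V.7]{zyg}. Also $\rho\geq0$ and $\sum\rho(j)^3=\prod(1+j^{-3/2}/4)<\infty$.

A Gaussian sequence with singular spectral measure has zero entropy \cite{rue}. A process of zero entropy is independent of every finite-valued i.i.d.\ process that is jointly stationary with it \cite{fur}. Applying this to finite-valued functions of $Z_j$, we see that $\{X_j\}$ and $\{Z_j\}$ are independent. So the two variances add.
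\end{proof}

For this $\mu$, the Szeg\H o--Kolmogorov theorem shows that each half-line of the sequence linearly spans a dense subspace. Hence the filtration generated by $\{X_j\}$ is constant, both in the Gaussian and in the semicircular case, and has no nonzero martingale differences.

\section{Approximation Theorems in Free Probability}

\subsection{Existence of Free White Noise}

In free probability the only obstruction to the existence of a white noise is spectral.

\begin{theorem}\label{noise}
Suppose that $\mu$ has no atoms. Then $M$ contains a free white noise if and only if $\mu^{*r}$ is not singular with respect to Lebesgue measure for some $r\geq1$.
\end{theorem}

\begin{proof}
The spectral measure of a centered element is absolutely continuous with respect to $\sum_{n\geq1}2^{-n}\mu^{*n}$, and that of a free white noise is Lebesgue measure. This proves necessity. Now suppose that $\mu^{*r}$ is not singular.

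\step{1} We find an integer $d$ and infinitely many disjoint symmetric sets $E\subset\T$ such that the absolutely continuous part of each $(\mu|_E)^{*d}$ has an almost everywhere positive density.

Take a Lebesgue null set carrying the singular part of $\mu^{*r}$, and let $\mathcal G\subset\T^r$ be the inverse image of its complement under $\Sigma$. Thus $\mu^r(\mathcal G)>0$. We require of each $E$ that $\mu^r(\mathcal G\cap E^r)>0$, and that $\mu(E\cap O)>0$ for every rational open arc $O$ with $\mu(O)>0$.

In all there are countably many requirements. Each one can be met by a symmetric set of arbitrarily small measure. For the first kind, partition $\T$ into cells of small measure, choose $r$ cells whose product meets $\mathcal G$ in positive measure, and add their reflections. Now choose a set $A_n$ for the $n$-th requirement, with measures decreasing so fast that $A_n\setminus\bigcup_{n'>n}A_{n'}$ still meets it. These differences are disjoint, and each $E$ is the union of those assigned to it.

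Each $(\mu|_E)^{*r}$ dominates a nonzero bounded even density. Hence $(\mu|_E)^{*2r}$ dominates a positive multiple of Lebesgue measure on some open arc. In particular, $\mu^{*d'}$ has full support for some $d'$. Since $\mu|_E$ and $\mu$ have the same support, every $(\mu|_E)^{*d'}$ has full support too. So $d=d'+2r$ works.

\step{2} List these sets as $E_1,E_1',E_2,E_2',\dots$. Let $w_i$ be the even density just obtained for $E_i$. Let $v_i=w_i^{-1/2}$ outside a symmetric null set carrying the singular part, and $v_i=0$ on it. Then $y_i=W(1_{E_i^d}\,v_i\circ\Sigma)$ is self-adjoint and has Lebesgue spectral measure. Therefore
\[
\phi(\alpha^p(y_i)\alpha^q(y_i))=\delta_{pq},\qquad\|y_i\|\leq d+1 .
\]
Put $\theta=(d+1)^{-2}$ and $R_1=1$, and define
\[
b_i=R_i^{1/2}y_i,\qquad R_{i+1}=R_i-\theta b_ib_i^*\geq0 .
\]
The shifts of $R_i$ are free from the shifts of $y_i$. Hence $\phi(\alpha^p(b_i)^*\alpha^q(b_i))=\delta_{pq}\phi(R_i)$ and $\phi(R_i)=(1-\theta)^{i-1}$. So $R_i$ decreases to $0$, and $\theta\sum_ib_ib_i^*=1$ strongly.

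\step{3} Let $h_i$ be the normalized indicator of $E_i'$, and set
\[
V_{p,i}=\big(\theta/\phi(R_i)\big)^{1/2}\,\alpha^p(b_i)\,\ell(u^ph_i)\,\alpha^p(b_i)^* .
\]
If $x$ belongs to the algebra generated by the spaces $L^2(\mu|_{E_i})$, and $h,h'$ are orthogonal to these spaces, then $\ell(h)^*x\ell(h')=\langle h',h\rangle\phi(x)$. Thus
\[
V_{p,i}^*V_{q,i'}=\delta_{pq}\delta_{ii'}\,\theta\,\alpha^p(b_ib_i^*).
\]
It follows that the sums $V_p=\sum_iV_{p,i}$ converge strongly to isometries with orthogonal ranges, and $V_p^*\Omega=0$. Finally, $V_{p,i}+V_{p,i}^*$ lies in $M$ and is the $p$-th shift of $V_{0,i}+V_{0,i}^*$. Taking weak limits shows that $V_0+V_0^*$ is a free white noise.
\end{proof}

\subsection{Exact Semicircular Completion}

The noise just constructed has no relation to a given functional. We will use it as an auxiliary variable in a second construction.

Fix $1\leq m\leq D$ and put $k=\lceil m/2\rceil$. For $m\leq n\leq D$, let $f_n:K\to H^{\otimes n}$ be a linear map such that $W(f_n\kappa)$ is self-adjoint for real $\kappa$, and put $F(\kappa)=\sum_nW(f_n\kappa)$. We view $f_n$ as a tensor with $n$ legs in $H$ and one leg in $K$, its \emph{root}. Consider the following conditions.

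\medskip\noindent
\textbf{(A)} Each map $f_n:K\to H^{\otimes n}$ has norm at most $\Lambda$.

\smallskip\noindent
\textbf{(B)} For $k\leq r<n$, each flattening of $f_n$ with $r$ of the $H$-legs on one side, and all other legs on the other side, has norm at most $\beta$.

\smallskip\noindent
\textbf{(C)} Contract $r$ of the $H$-legs of $f_n$ with $r$ of those of $f_{n'}$, where $k\leq r<\max(n,n')$. The flattening in which one side consists of the root of $f_n$ and the remaining $H$-legs of $f_{n'}$ has norm at most $\beta$.

\medskip\noindent
Nothing is assumed about the corresponding flattenings with $r<k$. In our application they may be unbounded.

\begin{theorem}\label{completion}
Given $D$, $\Lambda$ and $\epsilon>0$, there is $\beta>0$, independent of $H$ and $K$, such that \textbf{(A)}, \textbf{(B)} and \textbf{(C)} imply the following. There is a linear map $G:K\to\Gamma(H\oplus K)$, with values orthogonal to $\Gamma(H)$ and $\|G(\kappa)\|\leq3\|\kappa\|$, such that the elements $Y(\kappa)=F(\kappa)+\epsilon G(\kappa)$, for real $\kappa$, form a centered semicircular family with
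\[
\phi(Y(\kappa)Y(\kappa'))=\phi(F(\kappa)F(\kappa'))+\epsilon^2(\kappa,\kappa').
\]
If $u_H,u_K$ are orthogonal maps with $f_nu_K=u_H^{\otimes n}f_n$ for all $n$, then the automorphism induced by $u_H\oplus u_K$ sends $G(\kappa)$ to $G(u_K\kappa)$.
\end{theorem}

\begin{proof}
Replacing $F$ by $F/\epsilon$, we may assume that $\epsilon=1$. We also take $\Lambda\geq1\geq\beta$. In Steps 1--3 the spaces have finite dimension, $F_a=F(e_a)$, and $t$ is a real formal variable.

\step{1} We first prescribe the moments which $G$ should have.

In a diagram, the \emph{edge} between two rows is the set of all pairs joining them. Call an edge \emph{thick} if it has at least $k$ pairs and at least one of its two rows has a leg outside it. We discard diagrams that pair an $H$-leg with a $K$-leg, since their value is zero.

Let $P$ be a word in symbols $G_a$ and Wick products from $\Gamma(H)$. Make the following choices.
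\begin{enumerate}
\item Replace each $G_a$ either by $S_a$ or by one of the $tW(f_ne_a)$. Call the rows of the second kind \emph{marked}.
\item Choose a diagram on the resulting rows.
\item Choose a set $\mathcal E$ of thick edges whose endpoints are precisely the marked rows.
\end{enumerate}
Define $\psi(P)\in\mathbb C[t]$ as the sum over all choices of $(-1)^{|\mathcal E|}$ times the value of the diagram, and extend $\psi$ linearly. We claim that
\begin{equation}\label{exact}
\psi\big((tF_{a_1}+G_{a_1})\cdots(tF_{a_p}+G_{a_p})\big)=\sum_{\pi\in NC_2(p)}\ \prod_{\{i,j\}\in\pi}\big(\delta_{a_ia_j}+t^2\phi(F_{a_i}F_{a_j})\big),
\end{equation}
where $NC_2(p)$ is the set of non-crossing pairings.

On expanding the left side, each row $tW(f_ne_a)$ occurs both marked and unmarked. So, for a fixed diagram, every set $\mathcal E$ of thick edges occurs exactly once. The signs cancel unless the diagram has no thick edge.

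Consider such a diagram and a connected component made of rows $W(f_ne_a)$. The simple graph of its rows and nonempty edges is outerplanar, so some row has at most two neighbors. This row has at least $m$ legs, so one of its edges has at least $k$ pairs. That edge is not thick, and therefore uses all the legs of both its rows. Hence the component consists of two completely paired rows. The other components are pairs of rows $S_a$. This proves (\ref{exact}).

\step{2} We derive a recursion for $\psi$.

A \emph{cluster} with roots $a_1,\dots,a_l$, where $l\geq2$, consists of rows $f_{n_1}e_{a_1},\dots,f_{n_l}e_{a_l}$ on a circle, a non-crossing pairing of some of their legs with no pair inside a row, and a set $\mathcal E$ of thick edges connecting all the rows. The chords cut the disc into regions. By connectedness, the $l$ gaps between consecutive rows lie in different regions. We require each unpaired leg to lie in one of these $l$ regions.

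Contract the paired legs. Read the unpaired legs in the region of the gap after row $i$ in cyclic order, starting from that gap, as a Wick product $w_i$. Multiplying by $(-1)^{|\mathcal E|}$ and summing over clusters gives an element
\[
C_l(a_1,\dots,a_l)=\sum w_1\otimes\cdots\otimes w_l .
\]
For a functional $\chi$ on words, put
\[
\mathcal L_a^\chi(P)=\sum_{l\geq2}t^l\sum_{P=P_1G_{a_2}P_2\cdots G_{a_l}P_l}\ \ \sum_{C_l(a,a_2,\dots,a_l)}\ \prod_{i=1}^l\chi(P_iw_i).
\]
Then $\chi=\psi$ satisfies
\begin{equation}\label{ode}
t\frac{d}{dt}\chi(P)=\sum_{P=P'G_aP''}\mathcal L_a^\chi(P''P').
\end{equation}
Indeed, $t\,d/dt$ selects one marked row. Its component under $\mathcal E$, together with all pairs among the rows of that component, is a cluster. The remaining choices are made independently in the $l$ regions. No two unpaired legs of the cluster are paired with each other, so in region $i$ they act as a single unmarked row $w_i$. This region contributes $\psi(P_iw_i)$.

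\step{3} We realize $\psi$ by self-adjoint formal series
\[
G_a=S_a+g_a,\qquad g_a=\sum_{j\geq2}t^jg_{j,a},\qquad g_{j,a}\in\mathcal P .
\]
Give $\mathcal P\otimes\mathcal P$ the product $(x\otimes y)\#(x'\otimes y')=xx'\otimes y'y$. For any such series, let $\partial g$ be the matrix with entries $(\partial g)_{ab}=\partial_bg_a$, and let $B=\sum_{i\geq0}(-\partial g)^i$. The derivations $\Delta_aP=\sum_b\partial_bP\#B_{ba}$ vanish on Wick products from $\Gamma(H)$, and $\Delta_aG_{a'}=\delta_{aa'}1\otimes1$. Write $B_{ba}=\sum B'_{ba}\otimes B''_{ba}$, and put
\[
T_a(y,x)=\sum_b\sum\,[\,yB''_{ba},\,b,\,B'_{ba}x\,].
\]
By (\ref{ibp}), for each word $P$,
\begin{equation}\label{dual}
\phi(T_a(y,x)P)=\sum_{P=P'G_aP''}\phi(xP')\phi(P''y).
\end{equation}
Define
\begin{equation}\label{xi}
\xi_a=\sum_{l\geq2}t^l\sum_{a_2,\dots,a_l}\ \sum_{C_l(a,a_2,\dots,a_l)}T_{a_l}\big(w_l,T_{a_{l-1}}(w_{l-1},\dots T_{a_2}(w_2,w_1)\dots)\big).
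\end{equation}
Repeated use of (\ref{dual}) gives $\phi(\xi_aP)=\mathcal L^\phi_a(P)$. Reflecting the clusters and using self-adjointness gives $\mathcal L_a^\phi(P^*)=\overline{\mathcal L^\phi_a(P)}$. Hence also $\phi(\xi_a^*P)=\mathcal L^\phi_a(P)$.

The coefficient of $t^j$ in $\xi$ involves only the $g_i$ with $i\leq j-2$. So we can define $g$ recursively by
\begin{equation}\label{flow}
t\frac{d}{dt}G_a=\frac12(\xi_a+\xi_a^*).
\end{equation}
With this choice, $\chi=\phi$ satisfies (\ref{ode}). At $t=0$ it agrees with $\psi$ by the diagram formula. The right side of (\ref{ode}) involves only words with fewer symbols $G_a$ than $P$. By induction, $\phi(P)=\psi(P)$ for every word. In particular, (\ref{exact}) holds for $\phi$, as an identity of formal series.

\step{4} From now on the dimensions are arbitrary. A cluster with $l$ rows defines a tensor $T$ whose legs are the $l$ roots and the unpaired $H$-legs. Take each root as an anchor. We claim that
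\begin{equation}\label{cluster}
\|T\|\leq\Lambda^l\beta^{l/(2D)} .
\end{equation}
Choose a spanning tree in $\mathcal E$. For each row, take as anchors its root and, for each tree edge at the row, the set of its legs in that edge. In an admissible flattening of a row, the side without the root has at least $k$ legs. By \textbf{(A)} and \textbf{(B)}, the norm is at most $\Lambda$, and it is at most $\beta$ unless the root is alone on its side.

Now contract two rows along a tree edge. As in Lemma \ref{contract}, an admissible flattening of the result is a composition of admissible flattenings of the two rows. Its norm is at most $\Lambda\beta$ unless both roots are alone on their sides. In that case it is the flattening in \textbf{(C)}, which applies because the edge is thick. So the contracted pair has norm at most $\Lambda\beta$.

The tree has $l-1$ edges and degrees at most $D$. Its edges can be properly colored with $D$ colors, so it has at least $(l-1)/D\geq l/(2D)$ disjoint edges. Contract these first. Then attach the resulting pieces one at a time along the tree, at each stage contracting all pairs between the new piece and the earlier ones. Every piece keeps a root, so Lemma \ref{contract} applies at every stage. This proves (\ref{cluster}).

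For an explicit expansion $\sum z_iT_i$ into tensors, use the weight
\[
\Big|\sum z_iT_i\Big|=\sum|z_i|\,2^{\text{number of legs of }T_i}\,\|T_i\|,
\]
where every $K$-leg is now an anchor. There are at most $D^l3^{Dl}2^{Dl}$ clusters with $l$ rows, counting degrees, partial non-crossing pairings and sets $\mathcal E$. Each has at most $(D+1)l$ legs. Choose $\beta$ so that $2D\,12^D\Lambda\beta^{1/(2D)}\leq1/4$. Then
\begin{equation}\label{small}
|C_l|\leq4^{-l}.
\end{equation}

\step{5} We prove convergence. Expand (\ref{xi}) and (\ref{flow}) by (\ref{wick}) and (\ref{partial}). Each $g_j$ becomes a finite linear combination of tensors made from $j$ copies of the $f_n$, with coefficients that do not depend on $H$ or $K$. Each of these tensors has at most $j$ legs in $K$. One of them carries the index $a$, and at least one is a letter of the Wick product.

Apart from taking adjoints, which preserves weights, three operations occur.

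First, $\partial$ selects a $K$-letter of a tensor without changing the tensor. So $|\partial g_j|\leq j|g_j|$.

Second, a matrix product in the series for $B$ contracts one pair of $K$-legs. By (\ref{wick}) it also contracts $i$ pairs of letters on one side and $i'$ on the other, summed over $i,i'\geq0$. Each factor keeps its other matrix index as an anchor, so Lemma \ref{contract} applies. Since $\sum_{i,i'}4^{-1-i-i'}\leq1$, the weight is submultiplicative.

Third, consider one application of $T_{a_p}$ in (\ref{xi}), summed over $a_p$. Regard everything computed so far, together with the unused $w$'s and roots, as one sum of tensors. The identity term of $B$ only turns the root $a_p$ into a letter. Any other term is contracted with these tensors along $a_p$ and along $i+i'$ further pairs. The former keeps the anchor $b$ and the latter keep the anchor $a$. So the weight is again submultiplicative.

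These operations define the $g_j$ in every dimension. They also show that the series $h(t)=\sum_jj|g_j|t^j$ is dominated, coefficient by coefficient, by
\[
\sum_{l\geq2}|C_l|\,t^l\,(1-h(t))^{-(l-1)} .
\]
By (\ref{small}), $\sum_l|C_l|2^{l-1}\leq1/2$. Induction on the partial sums now gives $h(1)\leq1/2$. By (\ref{wick}), the series
\[
G_t(\kappa)=s(\kappa)+\sum_jt^jg_j(\kappa)
\]
converges absolutely in operator norm for $|t|\leq1$, and $\|G_t(\kappa)\|\leq3\|\kappa\|$. Every term contains a $K$-letter, so it is orthogonal to $\Gamma(H)$. Contractions commute with orthogonal maps, which gives the last assertion of the theorem.

It remains to transfer (\ref{exact}). Compress every leg of every $f_n$ by real finite rank projections increasing to the identity. The flattenings in \textbf{(A)} and \textbf{(B)} converge strongly and stay bounded. By Lemma \ref{contract}, so do the admissible flattenings of each cluster and each term of $g_j$. By (\ref{wick}), the compressed versions of $g_j(\kappa)$ converge in operator norm for each fixed $j$.

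Steps 1--3 used no smallness, so they apply to the compressions. In the limit, $G_t(\kappa)$ is self-adjoint for real $t$ and $\kappa$, and the moments of $tF+G_t$ satisfy the semicircular formula (\ref{exact}) coefficient by coefficient. The series converge at $t=1$, and we take $G=G_1$.
\end{proof}

\subsection{The Main Theorem}

We return to the stationary sequence. Condition (\ref{BM}) is equivalent to the hypotheses of \cite{wang} that $\rho\to0$ and that the covariance of $\{U(X_j)\}$ is absolutely summable. Indeed, when $\rho\to0$ this covariance is $(c_m^2+o(1))\rho(j)^m$.

\begin{theorem}\label{main}
Let $\{X_j\}_{j\in\Z}$ be a stationary standard semicircular sequence. Let $U=\sum_{n\geq m}c_nU_n$ be real, with $m\geq1$ and $\sum c_n^2<\infty$, and assume (\ref{BM}). For every $\epsilon>0$ there is a free white noise $Z\in W^*(X_j:j\in\Z)$ such that
\[
\limsup_{N\to\infty}\ N^{-1/2}\Big\|\sum_{j=1}^N\big(U(X_j)-\sigma\alpha^j(Z)\big)\Big\|_2\leq\epsilon .
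\]
If $U$ is a polynomial, the same statement holds with the operator norm in place of $\|\cdot\|_2$.
\end{theorem}

Put $\Theta=\sum|\rho(j)|^m$ and $k=\lceil m/2\rceil$. Since $\rho\to0$, the measure $\mu$ has no atoms. For $r\geq k$, the measure $\mu^{*r}$ has an even density $p_r\in L^2(\T)$. For $r\geq m$, this density is continuous and at most $\Theta$. Write
\[
\nu_j(s,h)=\mu^{*j}\{y:|s+y|\leq h\}.
\]

\begin{lemma}\label{fourier}
Let $m\leq n\leq D$.
\begin{enumerate}
\item There is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that $(1_J\mu^{*r})*\mu^{*(n-r)}$ has density at most $\omega(h)$ whenever $1\leq r<n$ and $J$ is an arc of length at most $2h$.
\item If $k\leq r<n$, then $\int p_r(s)^2\nu_{n-r}(s,h)^2\,ds=o(h)$ as $h\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $L=\lfloor1/(2h)\rfloor$ we have $1_{[-h,h]}\leq3\Phi_L/L$. So the measure in the first statement is dominated by one whose Fourier coefficients have $\ell^1$ norm at most
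\[
\frac3L\sum_{|a|<L}\big(|\rho|^r*|\rho|^{n-r}\big)(a).
\]
The two factors lie in the dual spaces $\ell^{n/r}$ and $\ell^{n/(n-r)}$, so their convolution vanishes at infinity. This proves the first statement.

By Parseval's identity, the integral in the second statement is at most
\[
9L^{-2}\,\big\||\rho|^r*(|\rho|^{n-r}1_{(-L,L)})\big\|_{\ell^2}^2 .
\]
Put $r'=\min(r,m)$ and $1/b=1/2+(m-r')/m$. Then $b\geq1$ because $r\geq m/2$. Since $|\rho|^r\in\ell^{m/r'}$, Young's inequality bounds the norm by a constant times $\||\rho|^{n-r}1_{(-L,L)}\|_{\ell^b}$. The sequence $|\rho|^{n-r}$ lies in $\ell^{m/(m-r')}$ if $r'<m$, and in $c_0$ if $r'=m$. After splitting off finitely many terms, H\"older's inequality shows that the last norm is $o(L^{1/2})$. So the integral is $o(1/L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to obtain the bound $4\epsilon$. Put $c^2=\sum c_n^2$.

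\step{1} We truncate the kernels. The element $c_nU_n(X_0)$ has the constant kernel $c_n$ on $\T^n$. Choose $D\geq m$ so that $\Theta\sum_{n>D}c_n^2\leq\epsilon^2/2$. Choose a closed arc $J\subset(0,1/2)$ of positive $\mu$-measure and length $2h_0$, where $2Dc^2\omega(h_0)\leq\epsilon^2/2$. The frequencies in $E=J\cup(-J)$ are reserved for the auxiliary noise.

For $\delta,\eta>0$, let $Q_n$ be the set of $x\in(\T\setminus E)^n$ such that $|\Sigma x|\leq\eta$ and
\begin{equation}\label{cut}
p_{|I|}(\Sigma_Ix)\,\nu_{n-|I|}(\Sigma_Ix,|\Sigma x|)\leq\delta\qquad\text{for all }I\subset\{1,\dots,n\}\text{ with }k\leq|I|<n .
\end{equation}
Here $\Sigma_Ix=\sum_{i\in I}x_i$. Take $H=L^2(\mu|_{\T\setminus E})$ and $K=L^2(\T)$, with conjugation and shift as in Section 2.2, and define
\[
(f_n\kappa)(x)=c_n1_{Q_n}(x)\,\kappa(\Sigma x),\qquad m\leq n\leq D .
\]
These maps commute with the shifts. The set $Q_n$ is invariant under permutations and under $x\mapsto-x$, so $W(f_n\kappa)$ is self-adjoint when $\kappa=\bar\kappa$. We claim that, for all $\delta$ and $\eta$,
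\begin{equation}\label{trunc}
\|U(X_0)-F(1)\|_+\leq\epsilon .
\end{equation}
The spectral measure of the difference is at most the sum of the contributions of the discarded parts. The degrees above $D$ contribute a density at most $\epsilon^2/2$. The points with a coordinate in $E$ contribute a density at most $2nc_n^2\omega(h_0)$ if $n\geq2$, and nothing near $0$ if $n=1$. The points with $|\Sigma x|>\eta$ contribute nothing near $0$. Finally, the points violating (\ref{cut}) for a given $I$ of size $r$ give $[-h,h]$ a mass at most
\[
c_n^2\int_{\{p_r\nu_{n-r}(\cdot,h)>\delta\}}p_r(s)\nu_{n-r}(s,h)\,ds\leq\frac{c_n^2}{\delta}\int p_r(s)^2\nu_{n-r}(s,h)^2\,ds=o(h).
\]
This proves (\ref{trunc}).

\step{2} We check the conditions of Theorem \ref{completion}. Condition \textbf{(A)} holds with $\Lambda=c\sqrt\Theta$.

For \textbf{(B)}, write the variables as $(x,z)\in\T^{n-r}\times\T^r$, and put $s=\Sigma z$. Note that $p_r(s)>0$ for $\mu^r$-almost every $z$. Up to reflections of variables, the flattening has the bilinear form
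\[
c_n\int_{Q_n}\xi(z)\,\zeta(s+\Sigma x,x)\,d\mu^n(x,z).
\]
For fixed $z$, the function $\nu_{n-r}(s,\cdot)$ is the distribution function of $|s+\Sigma x|$. So the set of $x$ allowed by (\ref{cut}) has measure at most $\delta/p_r(s)$. Since $s$ has density $p_r$, we obtain
\[
\int_{Q_n}|\xi(z)|^2p_r(s)\,d\mu^n\leq\delta\|\xi\|^2,\qquad
\int\frac{|\zeta(s+\Sigma x,x)|^2}{p_r(s)}\,d\mu^n\leq\|\zeta\|^2 .
\]
By the Cauchy--Schwarz inequality, the flattening has norm at most $c\sqrt\delta$.

For \textbf{(C)}, the bilinear form is
\[
c_nc_{n'}\int1_{Q_n}(x,z)\,1_{Q_{n'}}(x',-z)\,\xi(\Sigma x+\Sigma z,x')\,\zeta(\Sigma x'-\Sigma z,x)\,d\mu^{n+n'-r}(x,z,x').
\]
Its modulus is at most $c^2\sqrt{I_1I_2}$, where
\[
I_1=\int_{|\Sigma x'-\Sigma z|\leq\eta}|\xi(\Sigma x+\Sigma z,x')|^2,\qquad
I_2=\int_{|\Sigma x+\Sigma z|\leq\eta}|\zeta(\Sigma x'-\Sigma z,x)|^2 .
\]
Always $I_1\leq\Theta\|\xi\|^2$ and $I_2\leq\Theta\|\zeta\|^2$. By symmetry we may assume $r<n$. In $I_1$, fixing $x'$ confines $\Sigma z$ to an arc of length $2\eta$, so Lemma \ref{fourier} gives $I_1\leq\omega(\eta)\|\xi\|^2$. The norm is therefore at most $c^2\sqrt{\Theta\,\omega(\eta)}$.

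We fix $\delta$ and $\eta$ so small that Theorem \ref{completion} applies.

\step{3} The measure $(\mu|_E)^{*m}$ is nonzero and absolutely continuous. By Theorem \ref{noise}, $\Gamma(L^2(\mu|_E))$ contains a free white noise. Its shifts are free from $\Gamma(H)$. Sending $s(u^j1_K)$ to its $j$-th shift, where $1_K\in K$ is the constant function, embeds $\Gamma(H\oplus K)$ in $M$. This embedding preserves the trace, commutes with the shifts, and fixes $\Gamma(H)$.

Theorem \ref{completion} thus gives a semicircular family $Y=F+\epsilon G$ inside $M$ such that
\[
\alpha(Y(\kappa))=Y(u\kappa),\qquad \|Y(\kappa)\|_2^2=\int|\kappa(y)|^2q(y)\,dy .
\]
Here $q$ is $\epsilon^2$ plus the spectral density of $F(1)$, so it is even, bounded, and at least $\epsilon^2$. Put
\[
Z=Y(q^{-1/2}).
\]
The shifts of $Z$ are jointly semicircular and orthonormal. Hence $Z$ is a free white noise.

\step{4} We estimate the error. Since $G(\kappa)$ is orthogonal to $F(\kappa)$, we have $\|G(\kappa)\|_2=\|\kappa\|$, and so $\|G(1)\|_+=1$. With (\ref{trunc}) this gives $\|U(X_0)-Y(1)\|_+\leq2\epsilon$.

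The element $U(X_0)$ has the continuous spectral density $q_U=\sum c_n^2p_n$, and $q_U(0)=\sigma^2$. Apply the triangle inequality to spectral projections of small arcs, and then Lebesgue's differentiation theorem. We get
\[
(\sqrt q-\sqrt{q_U})^2\,dy\leq\lambda_{U(X_0)-Y(1)} .
\]
The spectral density of $Y(1)-\sigma Z$ is $(\sqrt q-\sigma)^2$, and $\int\Phi_N(\sqrt{q_U}-\sigma)^2dy\to0$. Therefore $\|Y(1)-\sigma Z\|_+\leq2\epsilon$, and $\|U(X_0)-\sigma Z\|_+\leq4\epsilon$.

If $U$ is a polynomial, then $D$ can be fixed independently of $\epsilon$. On the chaoses of degree at most $D$, (\ref{wick}) gives $\|\cdot\|\leq(D+1)^{3/2}\|\cdot\|_2$. Also $\|G(\kappa)\|\leq3\|\kappa\|$. The partial sums of $Y(1)-\sigma Z$ are semicircular, so their operator norm is twice their $L^2$ norm. The limit superior in operator norm is thus at most $((D+1)^{3/2}+7)\epsilon$, which proves the last statement.
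\end{proof}

The process $N\mapsto\sum_{j=1}^N\alpha^j(Z)$ is exactly a free Brownian motion at integer times. The Stieltjes transforms of two self-adjoint variables differ at $z$ by at most their $L^2$ distance divided by $(\operatorname{Im}z)^2$. So letting $\epsilon\to0$ recovers Theorems 4.1 and 4.5 of \cite{wang}.

\section{Comments on the Method}

The proof shows where the free and classical theories separate. For $m\geq3$, a Gaussian diagram may be the complete graph on $m+1$ rows of $m$ legs each. It has no thick edge, so the signs in (\ref{exact}) would not remove it. Planarity is used a second time in (\ref{small}), where the number of clusters grows only exponentially.

Wang \cite[Section 5]{wang} asks whether the spectral and graphical methods of Avram and Fox \cite{af} can be made to work in the non-commutative setting. Our estimates are of that kind, since they combine kernels in the frequency variables with the connectivity of diagrams. They concern semicircular sequences only, and we do not claim a free version of the general Avram--Fox theorem.

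One question is left open. Martingale differences for a fixed filtration form a closed linear space, so in Gordin's criterion one can pass from an error $\epsilon\sqrt N$ for every $\epsilon$ to a single approximation with error $o(\sqrt N)$. Free white noises do not form a linear space. We do not know whether Theorem \ref{main} holds with $\epsilon=0$.

\end{document}
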